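# Local Convergence and Finite Termination of the D-Gap Gauss-Newton Method without Positive Definiteness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow and Fukushima proposed a truncated Gauss-Newton method for minimizing the D-gap function $g_{\alpha\beta}$ of a box constrained variational inequality. Their proof of superlinear convergence needs positive definite generalized Hessians and a linear independence condition on the degenerate indices. They asked whether the method is finite for affine problems. We study the same method for a $C^1$ mapping and a feasible set given by convex $C^2$ inequalities satisfying the constant rank condition. For every $\alpha>0$ and all but finitely many $\beta>\alpha$, we prove Q-superlinear convergence whenever the forcing terms tend to zero and the iterates accumulate at a given b-regular solution. The generalized Hessians may be indefinite. For parameters off an algebraic curve, a condition strictly weaker than b-regularity suffices. For an affine problem with a P-matrix over a box, the method with exact linear solves is finite from every starting point, again with finitely many $\beta$ excluded. An example shows that this exclusion cannot be avoided.

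**Key words:** Variational inequality problem, D-gap function, Gauss-Newton method, degenerate solution, superlinear convergence, finite termination

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable and let $S\subseteq\mathbb R^n$ be nonempty, closed and convex. A solution of the variational inequality problem VI$(S,F)$ is a point $x^*\in S$ with

$$F(x^*)^T(x-x^*)\ge0\quad\text{for all }x\in S.$$

From the regularized gap function [5]

$$f_\gamma(x):=\max_{y\in S}\Big\{F(x)^T(x-y)-\frac\gamma2\|x-y\|^2\Big\},$$

Peng [11] and Yamashita, Taji and Fukushima [18] formed the D-gap function

$$g_{\alpha\beta}:=f_\alpha-f_\beta,\qquad 0<\alpha<\beta.$$

This function is nonnegative and continuously differentiable, and its zeros are the solutions of VI$(S,F)$.

For a box $S$, Kanzow and Fukushima [7] minimize $g_{\alpha\beta}$ by a truncated Gauss-Newton method with an Armijo line search. Their convergence theorem [7, Theorem 7.1] gives a Q-superlinear rate at a solution $x^*$ under three hypotheses on the problem:

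- $F$ is twice continuously differentiable.
- A family containing two vectors for each degenerate index is linearly independent (their Assumption (A)).
- Every matrix in $\partial_B\nabla g_{\alpha\beta}(x^*)$ is positive definite.

The second hypothesis fails whenever more than $n/2$ indices are degenerate. The third can fail for a strongly monotone linear complementarity problem with one degenerate index (Example 7.1). The authors of [7] point out that positive definiteness is restrictive. They also ask whether their method, with exact linear solves, is finite for affine $F$.

The closest related work is that of Sun, Fukushima and Qi [16], who define the corresponding matrices for sets given by convex inequalities. Their convergence theory also rests on hypotheses about these matrices, which they verify for positive definite $\nabla F$, small $\alpha$ and large $\beta$. Later Newton methods kept the D-gap function for globalization but changed the search direction. Those of [12, 13] solve a linearized variational inequality at each iteration. That of [8] takes Newton steps for the natural residual over a box, and has fast local convergence and finite termination under b-regularity. Li, Meng and Yang [9] recently obtained a linear rate for a derivative-free descent method on $g_{\alpha\beta}$.

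We return to the method of [7] and work with the more general sets of [16]. Our results are as follows.

1. The three hypotheses above can be replaced by b-regularity alone, for every $\alpha$ and all but finitely many $\beta$ (Corollary 3.1 and Theorem 5.1).
2. For $(\alpha,\beta)$ off an algebraic curve, a weaker condition suffices. It can hold at a solution where no natural residual is BD-regular, so that the theory of [8] does not apply (Example 7.2). Theorem 5.2 gives a converse to our one-step estimate.
3. The question of finite termination has a negative answer in general, even for a symmetric positive definite matrix of order two (Example 7.3). For P-matrices over boxes, the answer is positive for every $\alpha$ and all but finitely many $\beta$ (Corollary 5.1).
4. In the latter case, a change of the descent test bounds the number of iterations independently of the starting point, the box and the constant term of $F$ (Theorem 6.1).

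To our knowledge, the condition in item 2 is the weakest under which a Newton-type method based on the D-gap function has been shown to converge superlinearly. Methods of a different design, using active set identification [1] or constrained subproblems [4], work under semistability or piecewise error bounds. We do not weaken their hypotheses.

The proofs rest on two observations. First, each generalized Hessian at a solution is monotone in $\alpha$ and in $\beta$ with respect to the semidefinite order. This determines its null space for almost all parameters. Second, $g_{\alpha\beta}$ asymptotically satisfies Euler's identity for homogeneous functions of degree two. This makes the Gauss-Newton direction pass the line search whatever the signs of the eigenvalues.

Section 2 contains background material, and Sections 3 and 4 develop the two observations. The convergence theorem is proved in Section 5 and the iteration bound in Section 6. Examples follow in Section 7, and closing comments in Section 8.

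We write $\nabla F(x)$ for the transposed Jacobian, $\Pi$ for the Euclidean projection onto $S$, and $g:=g_{\alpha\beta}$, $G:=\nabla g$.

## 2. Mathematical Background

For $\gamma>0$, put

$$z_\gamma(x):=x-\tfrac1\gamma F(x),\quad y_\gamma(x):=\Pi(z_\gamma(x)),\quad r_\gamma(x):=x-y_\gamma(x),\quad Z_\gamma(x):=I-\tfrac1\gamma\nabla F(x).$$

The mapping $r_\gamma$ is the natural residual, and its zeros are the solutions of VI$(S,F)$. The vector

$$v_\gamma:=\gamma(z_\gamma-y_\gamma)=\gamma r_\gamma-F$$

is normal to $S$ at $y_\gamma$. With $w:=y_\beta-y_\alpha=r_\alpha-r_\beta$, the known formulas [18, 15] read

$$g=F^Tw+\frac\beta2\|r_\beta\|^2-\frac\alpha2\|r_\alpha\|^2,\tag{2.1}$$

$$G=\nabla F\,w+\beta r_\beta-\alpha r_\alpha=(\nabla F-\alpha I)w+(\beta-\alpha)r_\beta,\tag{2.2}$$

$$\frac{\beta-\alpha}2\|r_\beta\|^2+\frac\alpha2\|w\|^2\le g\le\frac{\beta-\alpha}2\|r_\alpha\|^2.\tag{2.3}$$

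Since $r_\alpha$ is locally Lipschitz continuous, (2.2) and (2.3) show that, near a solution $x^*$,

$$\|G(x)\|^2=O(g(x)),\qquad g(x)=O(\|x-x^*\|^2).\tag{2.4}$$

Throughout the paper we assume that

$$S=\{y\mid c_j(y)\le0,\ j=1,\dots,p\},$$

where the $c_j$ are convex $C^2$ functions, and that the constant rank condition holds at every $y\in S$. This means that, for each set $J$ of constraints active at $y$, the rank of $\{\nabla c_j(y')\}_{j\in J}$ is constant for $y'$ near $y$. Every polyhedron has such a description. The condition is a constraint qualification [6].

Let $z\in\mathbb R^n$ and $y=\Pi(z)$. We call a possibly empty set $J$ of constraints active at $y$ a *basis* for $z$ if the vectors $\nabla c_j(y)$, $j\in J$, are linearly independent and

$$z-y=\sum_{j\in J}\mu_j\nabla c_j(y)\quad\text{with }\mu_j\ge0.$$

By Carathéodory's theorem, the family $\mathcal B(z)$ of bases is nonempty. For $J\in\mathcal B(z)$, let the columns of $B$ form an orthonormal basis of the orthogonal complement of these gradients, and set

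$$P_J(z):=B\Big(I+B^T\sum_{j\in J}\mu_j\nabla^2c_j(y)\,B\Big)^{-1}B^T.$$

If the complement is trivial, $P_J(z):=0$. This matrix is symmetric with eigenvalues in $[0,1]$.

The next lemma is essentially contained in [10, 16]. We prove it in the form needed here.

**Lemma 2.1** *Fix $\bar z\in\mathbb R^n$. Then $\mathcal B(z)\subseteq\mathcal B(\bar z)$ for all $z$ near $\bar z$. As $z\to\bar z$ with $J\in\mathcal B(z)$, the multipliers $\mu_j$ and the matrix $P_J(z)$ converge to their values at $\bar z$, and*

$$\Pi(z)-\Pi(\bar z)-P_J(z)(z-\bar z)=o(\|z-\bar z\|).$$

*The remainder is $O(\|z-\bar z\|^2)$ if the $\nabla^2c_j$ are locally Lipschitz continuous. It vanishes near $\bar z$ if the $c_j$ are affine.*

**Proof.** Let $J\in\mathcal B(z^k)$ with $z^k\to\bar z$. The constraints in $J$ are active at $\bar y=\Pi(\bar z)$, and by the constant rank condition their gradients are independent there. Hence the multipliers converge to some $\bar\mu\ge0$, and $J\in\mathcal B(\bar z)$. Since there are finitely many index sets, the inclusion follows.

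Now consider the system

$$y+\sum_{j\in J}\mu_j\nabla c_j(y)=z,\qquad c_j(y)=0\quad(j\in J).$$

Its Jacobian with respect to $(y,\mu)$ is nonsingular at $(\bar y,\bar\mu)$, because $I+\sum_j\bar\mu_j\nabla^2c_j(\bar y)$ is positive definite. The implicit function theorem gives a locally unique $C^1$ solution $(y^J(z),\mu^J(z))$.

If $z$ is near $\bar z$ and $J\in\mathcal B(z)$, uniqueness yields $\Pi(z)=y^J(z)$. Differentiating the system shows that $y^J$ has derivative $P_J(z)$ at such a point. The remaining assertions follow from Taylor's formula for $y^J$, which has a Lipschitz continuous derivative in the first special case and is affine in the second. □

## 3. Generalized Hessians

Following [7, 16], let $\mathcal V(x)$ consist of the symmetric matrices

$$V=(\beta-\alpha)I-\beta Z_\beta(x)P_K(z_\beta(x))Z_\beta(x)^T+\alpha Z_\alpha(x)P_J(z_\alpha(x))Z_\alpha(x)^T\tag{3.1}$$

with $J\in\mathcal B(z_\alpha(x))$ and $K\in\mathcal B(z_\beta(x))$.

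For a box $\prod_i[l_i,u_i]$, the matrix $P_J(z)$ is diagonal. Its $i$th diagonal entry is $1$ if $l_i<z_i<u_i$, is $0$ if $z_i\notin[l_i,u_i]$, and may take either value otherwise. Comparison with [7, (6.6) and (6.9)] shows that $\mathcal V(x)$ is then the set $\tilde{\mathcal V}(x)$ used in [7, Algorithm 7.1].

Fix a solution $x^*$, and write $M:=\nabla F(x^*)^T$ and $Z_\gamma:=Z_\gamma(x^*)$. The family $\mathcal B^*:=\mathcal B(z_\gamma(x^*))$ does not depend on $\gamma$. Each $J\in\mathcal B^*$ determines $\lambda^J\ge0$ by

$$F(x^*)+\sum_{j\in J}\lambda_j^J\nabla c_j(x^*)=0,$$

and the multipliers for $z_\gamma(x^*)$ are $\lambda^J/\gamma$. Define

$$H_J:=\sum_{j\in J}\lambda^J_j\nabla^2c_j(x^*),\qquad L_J:=\{d\mid\nabla c_j(x^*)^Td=0,\ j\in J\},$$

$$N_J:=\{d\in L_J\mid (M+H_J)d\in L_J^\perp\}.$$

We call $x^*$ *b-regular* if $N_J=\{0\}$ for all $J\in\mathcal B^*$. For a box this is the usual notion, and it coincides with Assumption (B) of [7]. It only requires certain principal minors of $M$ to be nonzero.

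The elements of $\mathcal V(x^*)$ can be written as

$$V_{JK}(\alpha,\beta)=A_K(\beta)-A_J(\alpha),\qquad J,K\in\mathcal B^*,$$

where

$$A_J(\gamma):=\gamma I-\gamma Z_\gamma P_J(z_\gamma(x^*))Z_\gamma^T.$$

For boxes, [7, Theorem 6.1] treats the case $J=K$. The algorithm also meets pairs with $J\ne K$, and the following lemma allows us to handle them.

**Lemma 3.1** *Let $J\in\mathcal B^*$ and $0<\gamma<\gamma'$. Then $A_J(\gamma)d=M^Td$ for every $d\in N_J$, and $A_J(\gamma')-A_J(\gamma)$ is positive semidefinite with null space $N_J$.*

**Proof.** We claim that

$$d^TA_J(\gamma)d=\min_{\xi\in L_J}\big\{\gamma\|d-\xi\|^2+2\xi^TMd+\xi^TH_J\xi\big\}.\tag{3.2}$$

Indeed, the objective equals

$$\gamma\|d\|^2-2\gamma\,\xi^TZ_\gamma^Td+\gamma\,\xi^T(I+H_J/\gamma)\xi.$$

Since $H_J$ is positive semidefinite, its unique minimizer on $L_J$ is $\xi(\gamma)=P_J(z_\gamma(x^*))Z_\gamma^Td$. Substitution gives (3.2).

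The optimality condition in (3.2) is $\gamma(\xi-d)+Md+H_J\xi\in L_J^\perp$. Thus $\xi(\gamma)=d$ if and only if $d\in N_J$. In that case $A_J(\gamma)d=\gamma d-\gamma Z_\gamma d=M^Td$, so $A_J(\gamma')-A_J(\gamma)$ vanishes on $N_J$.

For arbitrary $d$, inserting $\xi(\gamma')$ into (3.2) gives

$$d^T\big(A_J(\gamma')-A_J(\gamma)\big)d\ge(\gamma'-\gamma)\|d-\xi(\gamma')\|^2.$$

The right-hand side is positive if $d\notin N_J$. □

The lemma implies that

$$N_J\cap N_K\subseteq\ker V_{JK}(\alpha,\beta),\tag{3.3}$$

with equality if $J=K$. We call a pair $(\alpha,\beta)$ with $0<\alpha<\beta$ *exceptional* at $x^*$ if (3.3) is strict for some $J,K\in\mathcal B^*$.

**Theorem 3.1** *Let $x^*$ be a solution, and put $\nu:=n|\mathcal B^*|(|\mathcal B^*|-1)$.*

*(a) A path along which $\alpha$ strictly decreases and $\beta$ strictly increases contains at most $\nu$ exceptional pairs.*

*(b) The exceptional pairs lie in the zero set of a nonzero polynomial in $(\alpha,\beta)$.*

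*(c) If $x^*$ is b-regular, then for each $\alpha>0$ there are at most $\nu$ values $\beta>\alpha$ for which $\mathcal V(x^*)$ contains a singular matrix.*

**Proof.** Fix $J\neq K$ and let $W:=(N_J\cap N_K)^\perp$. This subspace does not depend on the parameters. By (3.3) and symmetry, it is invariant under $V_{JK}(\alpha,\beta)$. The inclusion (3.3) is strict exactly when the restriction to $W$ is singular.

Let $\alpha'<\alpha$ and $\beta'>\beta$. By Lemma 3.1, the difference

$$V_{JK}(\alpha',\beta')-V_{JK}(\alpha,\beta)=[A_K(\beta')-A_K(\beta)]+[A_J(\alpha)-A_J(\alpha')]$$

is positive semidefinite with null space $N_J\cap N_K$. It is therefore positive definite on $W$. By the minimax principle, each ordered eigenvalue of the restriction increases strictly along the path and so vanishes at most once. Summing over the pairs $J\ne K$ proves (a).

The determinant of the restriction is a rational function of $(\alpha,\beta)$ without poles for $\alpha,\beta>0$. By (a), it is not identically zero. The product of the numerators over all pairs is a polynomial as required in (b).

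In case (c) we have $N_K=\{0\}$, so $A_K(\beta')-A_K(\beta)$ is positive definite by itself. The argument for (a) then applies with $\alpha$ fixed. □

Only some pairs of bases occur at points other than $x^*$. We say that $(J,K)$ is *attained* if $J\in\mathcal B(z_\alpha(x))$ and $K\in\mathcal B(z_\beta(x))$ for points $x\ne x^*$ arbitrarily close to $x^*$. By Lemma 2.1, attained pairs belong to $\mathcal B^*\times\mathcal B^*$. Our convergence theorem uses the following hypothesis.

**Assumption (R):** The matrix $V_{JK}(\alpha,\beta)$ is nonsingular for every attained pair $(J,K)$.

**Corollary 3.1** *Assumption (R) holds at a solution $x^*$ in each of the following cases.*

*(a) The solution is b-regular, $\alpha>0$ is arbitrary, and $\beta>\alpha$ avoids a set of at most $\nu$ values.*

*(b) The pair $(\alpha,\beta)$ is not exceptional, and $N_J\cap N_K=\{0\}$ for every attained pair $(J,K)$.*

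*(c) The set $S$ is a box and $x^*$ satisfies the hypotheses of [7, Theorem 7.1(c)].*

**Proof.** Case (a) is Theorem 3.1(c), and case (b) follows from the definition of exceptional pairs. In case (c), [7, Lemma 6.1] gives $\mathcal V(x^*)\subseteq\partial_BG(x^*)$, and the latter set consists of positive definite matrices. □

By (3.3), the condition on $N_J\cap N_K$ in (b) is also necessary for Assumption (R).

## 4. Expansions at a Solution

This section needs no regularity of the solution $x^*$. We write

$$e:=x-x^*,\qquad\xi_\gamma:=y_\gamma(x)-x^*,\qquad\omega:=F(x)-F(x^*)-\nabla F(x)^Te.$$

Then $\xi_\gamma=O(\|e\|)$ and $\omega=o(\|e\|)$ as $x\to x^*$. Since $r_\gamma=e-\xi_\gamma$ and $w=\xi_\beta-\xi_\alpha$, formula (2.2) becomes

$$G(x)=(\beta-\alpha)e-\beta Z_\beta(x)\xi_\beta+\alpha Z_\alpha(x)\xi_\alpha.\tag{4.1}$$

**Lemma 4.1** *Uniformly for $V\in\mathcal V(x)$, we have $G(x)-Ve=o(\|e\|)$ as $x\to x^*$. The remainder is $O(\|e\|^2)$ if $\nabla F$ and the $\nabla^2c_j$ are locally Lipschitz continuous. It vanishes near $x^*$ if $F$ and the $c_j$ are affine.*

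**Proof.** We have $z_\gamma(x)-z_\gamma(x^*)=Z_\gamma(x)^Te-\omega/\gamma$. For every $J\in\mathcal B(z_\gamma(x))$, Lemma 2.1 therefore gives

$$\xi_\gamma=P_J(z_\gamma(x))Z_\gamma(x)^Te+o(\|e\|),$$

with the stated improvements in the two special cases. Insert this into (4.1) and compare with (3.1). □

For Newton's method applied to a system $\Phi(x)=0$, the derivative of $\frac12\|\Phi\|^2$ along the Newton direction is $-\|\Phi\|^2$. This is the usual reason that unit steps are accepted; see [2]. The next lemma supplies a substitute for $g$. It replaces the argument in [7], which uses positive definiteness and Facchinei's theorem on $SC^1$ functions [3].

**Lemma 4.2** *For every $x$,*

$$2g(x)-G(x)^Te=\omega^Tw-(v_\beta-F(x^*))^T\xi_\beta+(v_\alpha-F(x^*))^T\xi_\alpha.\tag{4.2}$$

*Moreover, $G(x)^Te=2g(x)+o(\|e\|^2)$ as $x\to x^*$.*

**Proof.** From (2.1), (2.2) and $r_\gamma-e=-\xi_\gamma$ we obtain

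$$2g(x)-G(x)^Te=\big(2F(x)-\nabla F(x)^Te\big)^Tw-\beta r_\beta^T\xi_\beta+\alpha r_\alpha^T\xi_\alpha.$$

Substituting $\gamma r_\gamma=v_\gamma+F(x)$ yields (4.2). The first term on the right of (4.2) is $o(\|e\|^2)$.

For the other terms, let $\gamma\in\{\alpha,\beta\}$ and $J\in\mathcal B(z_\gamma(x))$, with $x$ near $x^*$. By Lemma 2.1, $J\in\mathcal B^*$ and

$$v_\gamma-F(x^*)=\sum_{j\in J}\big(\gamma\mu_j\nabla c_j(y_\gamma)+\lambda^J_j\nabla c_j(x^*)\big),\qquad\gamma\mu_j\to\lambda_j^J.$$

For $j\in J$ we have $c_j(y_\gamma)=c_j(x^*)=0$. With $s_j:=\frac12\xi_\gamma^T\nabla^2c_j(x^*)\xi_\gamma$, Taylor's formula gives

$$\nabla c_j(x^*)^T\xi_\gamma=-s_j+o(\|e\|^2),\qquad\nabla c_j(y_\gamma)^T\xi_\gamma=s_j+o(\|e\|^2).$$

Hence

$$(v_\gamma-F(x^*))^T\xi_\gamma=\sum_{j\in J}(\gamma\mu_j-\lambda_j^J)s_j+o(\|e\|^2)=o(\|e\|^2).\qquad\square$$

## 5. Truncated Gauss-Newton-Type Method

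For a box, the following is Algorithm 7.1 of [7] with termination tolerance zero.

**Algorithm 5.1**

(S.0) *Fix $x^0\in\mathbb R^n$, $\rho>0$, $\kappa>2$, $\sigma\in(0,1/2)$ and $\delta,\bar\eta\in(0,1)$. Put $k:=0$.*

(S.1) *Stop if $G(x^k)=0$.*

(S.2) *Take any $V_k\in\mathcal V(x^k)$ and $\eta_k\in[0,\bar\eta]$, and look for $d^k$ with*

$$\|V_kd^k+G(x^k)\|\le\eta_k\|G(x^k)\|.\tag{5.1}$$

*Use $d^k:=-G(x^k)$ instead if (5.1) has no solution or the vector found violates*

$$G(x^k)^Td^k\le-\rho\|d^k\|^\kappa.\tag{5.2}$$

(S.3) *Let $t_k$ be the first of $1,\delta,\delta^2,\dots$ for which*

$$g(x^k+t_kd^k)\le g(x^k)+\sigma t_kG(x^k)^Td^k.\tag{5.3}$$

(S.4) *Put $x^{k+1}:=x^k+t_kd^k$, increase $k$ by one, and return to (S.1).*

We first analyze a single iteration.

**Lemma 5.1** *Let $x^*$ be a solution satisfying Assumption (R). There are $C,\hat\eta>0$ and a neighborhood $U$ of $x^*$ with the following property. If $x^k\in U\setminus\{x^*\}$ and $\eta_k\le\hat\eta$, then $G(x^k)\neq0$, the matrix $V_k$ is nonsingular, and every solution of (5.1) satisfies (5.2), as well as (5.3) with $t_k=1$. Moreover,*

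$$\|x^{k+1}-x^*\|\le C\big(\|G(x^k)-V_k(x^k-x^*)\|+\eta_k\|x^k-x^*\|\big).\tag{5.4}$$

**Proof.** We omit the index $k$. In a small punctured neighborhood of $x^*$, only attained pairs occur in (3.1). By Lemma 2.1 and Assumption (R), the matrices $V\in\mathcal V(x)$ have uniformly bounded inverses there. Lemma 4.1 then gives $\|e\|=O(\|G(x)\|)$. Together with (2.4), this shows that the ratios among

$$g(x),\qquad\|G(x)\|^2,\qquad\|e\|^2$$

are bounded above and away from zero.

If $d$ satisfies (5.1), then

$$e+d=V^{-1}\big[(Ve-G(x))+(Vd+G(x))\big],$$

so $\|e+d\|$ is bounded by the right-hand side of (5.4). In particular, $\|e+d\|=o(\|e\|)$ as $(x,\eta)\to(x^*,0)$. In the same limit, Lemma 4.2 and (2.4) yield

$$G(x)^Td=-G(x)^Te+G(x)^T(e+d)=-2g(x)+o(g(x)),$$

$$g(x+d)=O(\|e+d\|^2)=o(g(x)).$$

Since $\kappa>2$, we also have $\|d\|^\kappa=o(g(x))$, and (5.2) follows. For $t=1$, the right-hand side of (5.3) equals $(1-2\sigma)g(x)+o(g(x))$. Since $\sigma<1/2$, the unit step is accepted. □

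We can now state our main result. By Corollary 3.1(c), it contains [7, Theorem 7.1(c)].

**Theorem 5.1** *Consider Algorithm 5.1 with $F$ continuously differentiable and $S$ as in Section 2.*

*(a) Every accumulation point of an infinite sequence of iterates is stationary for $g$.*

*Now let $x^*$ be a solution satisfying Assumption (R). This holds in particular at a b-regular solution, for every $\alpha>0$ and all but finitely many $\beta>\alpha$.*

*(b) If $x^*$ is an accumulation point of an infinite sequence of iterates and $\eta_k\to0$, then $x^k\to x^*$ Q-superlinearly. For all large $k$, the direction comes from (5.1) and $t_k=1$.*

*(c) If, in addition, $\nabla F$ and the $\nabla^2c_j$ are locally Lipschitz continuous and $\eta_k=O(\|G(x^k)\|)$, the convergence is Q-quadratic.*

*(d) If $F$ and the $c_j$ are affine, there is a neighborhood of $x^*$ from which at most one iteration with $\eta_k=0$ leads to $x^*$.*

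**Proof.** Part (a) follows by the standard argument, as in [2]. Suppose a subsequence converges to $\bar x$ with $G(\bar x)\ne0$. Along it, the matrices $V_k$ are bounded. Directions satisfying (5.1) and (5.2) obey

$$(1-\bar\eta)\|G(x^k)\|\le\|V_k\|\,\|d^k\|,\qquad\rho\|d^k\|^{\kappa-1}\le\|G(x^k)\|.$$

For either kind of direction we may therefore assume that $d^k\to\bar d$ with $G(\bar x)^T\bar d<0$. Since $g(x^k)$ decreases and is nonnegative, (5.3) forces $t_k\to0$ on the subsequence. The rejection of $t_k/\delta$ and the mean value theorem then give $G(\bar x)^T\bar d\ge\sigma G(\bar x)^T\bar d$, a contradiction.

For (b), Lemmas 4.1 and 5.1 provide a ball about $x^*$ in which each iteration with sufficiently small $\eta_k$ at least halves the distance to $x^*$. The iterates visit this ball for arbitrarily large $k$, so they eventually remain in it and converge to $x^*$. The other assertions in (b), (c) and (d) follow from Lemma 5.1 and the three estimates in Lemma 4.1. □

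**Corollary 5.1** *Suppose that $S$ is a box and $F$ is a uniform P-function, or that $F$ is strongly monotone. For every $\alpha>0$ and all but finitely many $\beta>\alpha$, the following hold from every starting point.*

*(a) If $\eta_k\to0$, Algorithm 5.1 stops at the unique solution or converges to it Q-superlinearly.*

*(b) If $F$ and the $c_j$ are affine and $\eta_k=0$ for all $k$, it stops at the solution after finitely many iterations.*

**Proof.** In both cases the solution $x^*$ is unique, $g$ has bounded level sets, and $x^*$ is its only stationary point. For the first case see [7, Theorems 3.1 and 4.1, Corollary 4.1], and for the second see [18, 12]. By Theorem 5.1(a), every infinite sequence of iterates accumulates at $x^*$.

It remains to verify b-regularity. In the first case $M$ is a P-matrix, so its principal minors are nonzero. In the second case, $d\in N_J$ implies $d^T(M+H_J)d=0$, and hence $d=0$. Now apply Theorem 5.1(b) and (d). □

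The proof of Lemma 5.1 shows that Assumption (R) implies quadratic growth of $g$ at $x^*$. Among solutions with quadratic growth, the assumption is also necessary for a uniform superlinear one-step estimate.

**Theorem 5.2** *Let $x^*$ be a solution with $g(x)\ge c\|x-x^*\|^2$ near $x^*$ for some $c>0$. If Assumption (R) fails, there are $\tau>0$, points $x^j\to x^*$ with $x^j\neq x^*$, and forcing terms $\eta_j\to0$ such that one iteration of Algorithm 5.1 from $x^j$ can produce a point at distance $\tau\|x^j-x^*\|$ from $x^*$.*

**Proof.** Take an attained pair $(J,K)$ and a unit vector $a\in\ker V_{JK}(\alpha,\beta)$. Let $x$ run through a sequence tending to $x^*$ on which the pair occurs, and let $V$ be the corresponding matrix (3.1). Then $Va\to0$.

Put $d:=-e+\tau\|e\|a$. Lemma 4.1 gives $Vd+G(x)=o(\|e\|)$. Lemma 4.2 and the growth condition give $\|G(x)\|\ge c\|e\|$ near $x^*$. Thus (5.1) holds with forcing terms tending to zero.

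Furthermore, $G(x)^Ta=e^TVa+o(\|e\|)=o(\|e\|)$, so $G(x)^Td=-2g(x)+o(g(x))$. By (2.4), $g(x+d)\le C'\tau^2g(x)$ for some constant $C'$. If $C'\tau^2<1-2\sigma$, then (5.2) and the unit step test eventually hold. The new point is $x^*+\tau\|e\|a$. □

## 6. A Uniform Bound for Affine Problems

Let $S=\prod_i[l_i,u_i]$ and $F(x)=Mx+q$, where $M$ is a P-matrix. The neighborhood in Theorem 5.1(d) may be small if the solution is nearly degenerate. We now bound the number of iterations regardless of this effect. For this result only, we replace (5.2) by the test

$$G(x^k)^Td^k\le-g(x^k),\tag{6.1}$$

which is suggested by Lemma 4.2. The idea of crossing each large gap between scales of the data in one step is due to Vavasis and Ye [17], who used it for linear programming.

**Theorem 6.1** *Let $M$ be a P-matrix and $\alpha>0$. For all but at most $n4^n$ values $\beta>\alpha$, there is an integer $k_{\max}=k_{\max}(M,\alpha,\beta,\sigma,\delta)$ with the following property. For every box, every $q$ and every $x^0$, Algorithm 5.1 with $\eta_k=0$ and with (6.1) in place of (5.2) reaches the solution within $k_{\max}$ iterations.*

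**Proof.** Every matrix (3.1) is one of the matrices $V_{JK}$ for the problem with $S=\mathbb R^n_+$, $q=0$ and solution $0$. By Theorem 3.1(c), these are all nonsingular unless $\beta$ is one of at most $n4^n$ values, which we exclude.

Let $x^*$ solve the given problem. We use the notation of Section 4. We write $a\lesssim b$ if $a\le Cb$ with a constant depending only on $M,\alpha,\beta,\sigma,\delta$.

*Step 1: Linear decrease.* By (2.2), $G=M^Tw+(v_\beta-v_\alpha)$. Monotonicity of the normal cone of an interval gives $w_i(v_\beta-v_\alpha)_i\ge0$ for each $i$. Since $M^T$ is a P-matrix,

$$\|w\|^2\lesssim\max_iw_i(M^Tw)_i\le\max_iw_iG_i.$$

Hence $\|w\|\lesssim\|G\|$. By (2.2), the same bound holds for $r_\beta$ and for $r_\alpha=r_\beta+w$.

The error bound [7, (5.3)] gives $\|e\|\lesssim\|r_\beta\|$. By (4.1), $G$ is Lipschitz continuous with a constant $\Lambda\lesssim1$. Together with (2.3), these estimates show that

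$$\|e\|^2\lesssim g\lesssim\|G\|^2\lesssim\|e\|^2.\tag{6.2}$$

Both kinds of search direction therefore satisfy $\|d\|^2\lesssim g\lesssim-G^Td$. Inequality (5.3) holds whenever

$$t\le\frac{2(1-\sigma)(-G^Td)}{\Lambda\|d\|^2}.$$

Thus $1\lesssim t_k$, and

$$g(x^{k+1})\le\theta g(x^k)\tag{6.3}$$

for a constant $\theta<1$ depending only on $M,\alpha,\beta,\sigma,\delta$.

*Step 2: The full step.* Call the positive finite numbers among

$$x_i^*-l_i,\qquad u_i-x_i^*,\qquad|F_i(x^*)|\qquad(i=1,\dots,n)$$

the *margins*. Put $h_\gamma:=Z_\gamma^Te=z_\gamma(x)-z_\gamma(x^*)$, so that $|\xi_{\gamma,i}|\le|h_{\gamma,i}|$. Choose $1\le C_0\lesssim1$ with $\max\{1,\gamma\}\|h_\gamma\|\le C_0\|e\|$ for $\gamma=\alpha,\beta$. Let $m(x)$ be the largest margin not exceeding $C_0\|e\|$, or zero if there is none. For $\gamma=\alpha,\beta$ we have:

(i) If $z_{\gamma,i}(x)\in[l_i,u_i]$ or $\xi_{\gamma,i}\ne0$, then $|F_i(x^*)|\le m(x)$.

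(ii) If $y_{\gamma,i}(x)\in\{l_i,u_i\}$, then $|\xi_{\gamma,i}|\le m(x)$.

To see (i), suppose $F_i(x^*)>0$. Then $x_i^*=l_i$, and either hypothesis gives

$$l_i\le z_{\gamma,i}(x)=l_i-F_i(x^*)/\gamma+h_{\gamma,i}.$$

So the margin $F_i(x^*)$ is at most $C_0\|e\|$. The case $F_i(x^*)<0$ is symmetric. In (ii), the number $|\xi_{\gamma,i}|$ is zero or a margin, and it is at most $C_0\|e\|$.

Let $P$ be the diagonal matrix used for the parameter $\gamma$ in (3.1). The $i$th entry of $\xi_\gamma-Ph_\gamma$ is $-F_i(x^*)/\gamma$ if $P_{ii}=1$, and is $\xi_{\gamma,i}$ if $P_{ii}=0$. By (i), (ii) and (4.1), $\|G(x)-Ve\|\lesssim m(x)$. Therefore $d=-V^{-1}G(x)$ satisfies

$$\|e+d\|\lesssim m(x),\qquad g(x+d)\lesssim m(x)^2.\tag{6.4}$$

Next consider (4.2), in which $\omega=0$. Only indices with $\xi_{\gamma,i}\ne0$ contribute. For these, (i) gives $|F_i(x^*)|\le m(x)$, and hence

$$|v_{\gamma,i}|=|\gamma r_{\gamma,i}-F_i(x^*)-(Me)_i|\lesssim\|e\|.$$

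If $v_{\gamma,i}\ne0$, then (ii) applies as well. Thus $|2g-G^Te|\lesssim m(x)\|e\|$. With (6.2) and (6.4) we obtain

$$|2g(x)+G(x)^Td|\lesssim m(x)\|e\|.$$

Consequently there is $\varepsilon>0$, depending only on $M,\alpha,\beta,\sigma,\delta$, such that $d$ passes (6.1) and the unit step is accepted whenever $m(x)\le\varepsilon\|e\|$.

*Step 3: Counting.* Let $x^k\ne x^*$. If $m(x^k)=0$, then $x^{k+1}=x^*$ by (6.4). Otherwise, assign iteration $k$ to the margin $m(x^k)$.

Fix a margin $m$, and let $k$ be the first iteration assigned to it. Either $\|x^k-x^*\|<m/\varepsilon$, or the full step is taken and (6.4) applies. In both cases $g(x^{k+1})\lesssim m^2$. On the other hand, every iteration $k'$ assigned to $m$ satisfies $m\le C_0\|x^{k'}-x^*\|$, so $m^2\lesssim g(x^{k'})$. By (6.3), the number of such iterations is $\lesssim1$. There are at most $3n$ margins, and the proof is complete. □

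## 7. Examples

In all three examples, $S=\mathbb R^2_+$ and $x^*=0$. A basis is identified with the set of coordinates that it fixes at zero.

**Example 7.1** (Indefinite matrices). Let $F(x)=(x_1+x_2,\ x_2+1)^T$, which is strongly monotone. Take $\alpha=0.9$ and $\beta=1.1$, the values used in the experiments of [7]. Here $\mathcal B^*=\{\{2\},\{1,2\}\}$, and

$$V_{\{1,2\},\{2\}}=\frac1{110}\begin{pmatrix}21&10\\10&-78\end{pmatrix}.$$

Assumption (A) of [7] holds, so this indefinite matrix belongs to $\partial_BG(0)$. Hence [7, Theorem 7.1(c)] does not apply.

The displayed matrix is nonsingular, however. The two matrices with $J=K$ are positive definite by Lemma 3.1. The remaining one is positive definite by (3.1), because $P_K=0$. Thus Assumption (R) holds.

**Example 7.2** (Failure of b-regularity). Let $F$ be any $C^1$ mapping with

$$F(0)=0,\qquad M=\begin{pmatrix}0&1\\-1&1\end{pmatrix}.$$

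Then $N_J\ne\{0\}$ exactly for $J=\{2\}$, so $x^*$ is not b-regular.

The matrix $\gamma I-M$ is nonsingular for every $\gamma>0$. Hence there are points arbitrarily near $0$ with $F_1(x)<\gamma x_1$ and $F_2(x)>\gamma x_2$. Around these points $r_\gamma(x)=(F_1(x)/\gamma,\ x_2)^T$, whose Jacobian tends to a singular matrix. Thus no natural residual $r_\gamma$ is BD-regular at $0$.

Now let $\alpha\le1/2$ and $\beta\ge3$. If $(\{2\},\{2\})$ were attained, the inequalities $F_1(x)\le\gamma x_1$ and $F_2(x)\ge\gamma x_2$ would hold for all $\gamma\in[\alpha,\beta]$ along a sequence of nonzero points tending to $0$. An accumulation point $a$ of $x/\|x\|$ would satisfy

$$a_2\le a_1/2,\qquad a_2\le3a_1,\qquad a_1\le a_2/2.$$

These inequalities imply $a_2\le a_2/4$ and $a_2\le3a_2/2$. Hence $a_2=0$ and then $a_1=0$, a contradiction.

By Corollary 3.1(b), Theorem 5.1 applies for all nonexceptional parameters in this range. By Theorem 3.1(a), these include $(\alpha,\beta)=(1/t,t)$ for all but finitely many $t\ge3$.

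**Example 7.3** (An exceptional pair). Let

$$F(x)=\begin{pmatrix}3&-2\\-2&3\end{pmatrix}x,\qquad\alpha=\frac{10}7,\qquad\beta=\frac{35}{16},\qquad\sigma\le\frac9{50}.$$

The function $g$ is positively homogeneous of degree two and is invariant under exchange of the coordinates. At $x=t(2,1)^T$ with $t>0$,

$$z_\alpha(x)=t\left(-\tfrac45,\tfrac{17}{10}\right)^T,\qquad z_\beta(x)=t\left(\tfrac6{35},\tfrac{51}{35}\right)^T.$$

Thus $\mathcal V(x)$ has the single element

$$V=\frac5{14}\begin{pmatrix}4&-2\\-2&1\end{pmatrix},$$

and $G(x)=Vx$, $g(x)=\frac12x^TVx$.

The system $Vd=-G(x)$ is consistent. Take its solution $d$ of least norm, which is also the one found by conjugate gradients started at zero. Then

$$x+d=\tfrac45\,t\,(1,2)^T,\qquad G(x)^Td=-2g(x),\qquad g(x+d)=\tfrac{16}{25}\,g(x).$$

For all sufficiently small $t$, the test (5.2) holds. The unit step is accepted because $16/25\le1-2\sigma$. By symmetry, the same calculation applies at the new point.

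Algorithm 5.1 with these exact solves therefore generates an infinite sequence with $\|x^{k+1}\|=\frac45\|x^k\|$. The exceptional values cannot be omitted from either part of Corollary 5.1.

## 8. Final Remarks

We have shown that the Gauss-Newton method of [7] does not need positive definite generalized Hessians. At a b-regular solution, only finitely many values of $\beta$ must be avoided for each $\alpha$. In particular, every $\beta$ sufficiently close to $\alpha$ is admissible, as is every sufficiently large $\beta$. A value drawn from a continuous distribution on $(\alpha,\infty)$ is admissible with probability one.

The constants in our estimates may deteriorate near an exceptional pair, and we have not studied this effect numerically. We also do not know whether a bound like that of Theorem 6.1, uniform over nearly degenerate problems, holds with the original descent test (5.2).
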